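# Minimax estimation of common variance in a normal array whose mean is nearly of low rank: optimal rates and a conditional computational gap

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An array of order $d\ge3$ has $N=p^d$ independent normal entries with common variance $\sigma^2$. The sizes of the successive multiplicative terms of its mean are known to lie in an ellipsoid. For every such ellipsoid, the minimax risk for $\sigma^2$ among all estimators is determined up to absolute constants. When the mean has tensor rank at most $k$, the minimax relative error is of order $\min\{1,N^{-1/2}+kdp\log d/N\}$. For fixed $d$, and under the tensor PCA conjecture, every polynomial-time estimator has worst-case relative error at least $N^{-o(1)}\min\{1,k/\sqrt N\}$. This rate is attained in polynomial time for even $d$, and for odd $d$ when $k\le p^{(d-1)/2}/2$. The main tool is an unconditional reduction which turns an estimator of variance into a test for a single weak signal.

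*2020 Mathematics Subject Classification*: Primary 62C20; Secondary 62H25, 68Q17.
*Key words and phrases*: noise level, quadratic loss function, tensor rank, average-case reduction.

## 1. Introduction

We study how accurately a common variance can be estimated when the mean is restricted, and how much of that accuracy is available in polynomial time. We observe

$$Y=M+\sigma Z\in(\mathbf R^p)^{\otimes d},\qquad p\ge2,\quad d\ge3,$$

where $Z$ has $N=p^d$ independent standard normal entries and both $M$ and $\sigma^2$ are unknown. This is a $d$-way layout without replication.

Fujioka [7], following Buckley-Eagleson-Silverman [4], assumed that the coordinates $\mu_j$ of the mean in a known basis satisfy

$$\sum_j\lambda_j\mu_j^2\le r\sigma^2.\tag{1}$$

He obtained minimax estimators within a class of quadratic forms, and suggested that this class may already contain good estimators from wider classes. In a multiway layout the mean is usually described by multiplicative terms $u_1\otimes\cdots\otimes u_d$ with unknown factors, so no basis is given in advance. The restriction (1) still has a natural meaning. The rank of an array is the least number of multiplicative terms whose sum it is, and it never exceeds $J=p^{d-1}$. Let $e_k(M)$ be the Euclidean distance from $M$ to the arrays of rank at most $k$, and put

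$$\mu_j^2=e_{j-1}(M)^2-e_j(M)^2\qquad(1\le j\le J).$$

For a matrix these $\mu_j$ would be the singular values. We assume (1) with $r>0$ and $0\le\lambda_1\le\cdots\le\lambda_J\le\lambda_{J+1}=\infty$, using the conventions $0\cdot\infty=0$ and $r/0=\infty$. A bound on the rank corresponds to weights equal to $0$ or $\infty$.

Our results are expressed through

$$H(x)=\min_{0\le k\le J}\Big(kx+\frac r{\lambda_{k+1}}\Big),\qquad \psi(x)=\min\Big\{1,\ \frac1{\sqrt N}+\frac{H(x)}N\Big\}.\tag{2}$$

Here $x$ is the price of one multiplicative term. For each of three classes of estimators, the minimax relative error is $\psi(x)$ with the following price.

| Estimators | Price $x$ | Precision and conditions |
|---|---|---|
| quadratic forms | $\infty$ | up to absolute constants |
| all | $dp\log d$ | up to absolute constants |
| polynomial time | $p^{d/2}$ | up to $N^{o(1)}$ for fixed $d$; the lower bound assumes the tensor PCA conjecture; for odd $d$ the upper bound requires $H(\sqrt N)\le N/(2\sqrt p)$ |

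For example, let $d=3$ and let the rank be at most $\sqrt p$. Then $\sigma^2$ can be estimated at the parametric rate $p^{-3/2}$, while under the conjecture the best polynomial-time rate is $p^{-1+o(1)}$. If the rank is $p^\beta$ with $3/2<\beta<2$, uniformly consistent estimators exist, and under the conjecture none runs in polynomial time.

Optimal rates for the variance were obtained by Hall-Marron [8] and Wang-Brown-Cai-Levine [20] for smooth means, by Comminges-Collier-Ndaoud-Tsybakov [6] for sparse means, and by Kotekal [12] for bounded means. Hiding a change of variance by matching moments is a familiar device in this work. For matrices, Passemier-Li-Yao [16] treated the noise variance with a fixed number of components, and Thépaut-Verzelen [19] obtained minimax rates for spectral functionals with known variance. Azaïs-Dalmao-De Castro [1] considered one tensor spike with unknown variance. Shen [18] found the rate $N^{-1/2}+w/N$, up to logarithms, for the worst known signal law of covering complexity $w$. That lower bound uses a specially constructed point cloud and does not apply to a prescribed model such as ours.

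The detection of one multiplicative term in noise of known variance is the tensor PCA problem of Montanari-Richard [14]. Its statistical threshold was studied by Perry-Wein-Bandeira [17], and its computational threshold in [2, 10, 11, 22]. Hardness of this problem does not directly restrict the estimation of $\sigma^2$. One undetectable term changes $\|Y\|^2/N$ by less than the sampling error, whereas the sum of many such terms is easily detected. Our reduction shows that the costs of $k$ undetectable terms nevertheless add up. It uses an idea of Nagda-Raghavendra [15], who strengthened weak tests for a planted clique by removing their low-degree part with noise operators. We know of no earlier minimax rate, or computational lower bound, for the noise level under a tensor rank restriction.

In §2 we formulate the problem and construct the pair of priors on which all our lower bounds rest. In §3 we determine the minimax risk. In §4 we prove the reduction and deduce the polynomial-time rate. In §5 we treat four special cases. Two of them go beyond (1): a convex set of means, and a matrix model in which the gap follows from the planted clique conjecture.

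## 2. A minimax approach

Let $\Theta$ be the set of pairs $(\sigma^2,M)$ with $\sigma^2>0$ which satisfy (1). Write

$$\mathrm{RL}(\hat\sigma^2;\sigma^2,M)=\mathrm E\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2,\qquad R^*=\inf_{\hat\sigma^2}\sup_\Theta\mathrm{RL}(\hat\sigma^2;\sigma^2,M).$$

Estimators may be randomized. The letters $c$ and $C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The classical minimax risk in the submodel $M=0$ gives

$$R^*\ge 2/(N+2).\tag{3}$$

PROPOSITION 1. (i) *On $\Theta$ we have $e_k(M)^2\le r\sigma^2/\lambda_{k+1}$. Conversely, if $M$ has rank at most $k$ and $\|M\|^2\le r\sigma^2/\lambda_k$, then $(\sigma^2,M)\in\Theta$.*

(ii) *If $0<x<\infty$ and $H(x)>0$, there is $k\in\{1,\dots,J\}$ with $\min(kx,r/\lambda_k)\ge H(x)/2$.*

(iii) *The minimax risk among quadratic forms in $Y$ lies between $c\psi(\infty)^2$ and $C\psi(\infty)^2$, where $H(\infty)=r/\lambda_1$.*

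PROOF. (i) This follows from $e_k(M)^2=\sum_{j>k}\mu_j^2$ and the monotonicity of $\lambda_j$.

(ii) Take the least $k\ge0$ with $r/\lambda_{k+1}<H(x)/2$. By (2), $kx>H(x)/2$, so that $k\ge1$. By minimality, $r/\lambda_k\ge H(x)/2$.

(iii) The set $\Theta$ is invariant under $O(p)^d$ acting on the $d$ indices, and the risk is convex in the quadratic form. Averaging over this group reduces the problem to the estimators $a\|Y\|^2$. This is the case of a sphere in [7, §5.5]. Since $\|M\|^2/\sigma^2$ ranges from $0$ to $H(\infty)$, the maximal relative bias is at least $H(\infty)/(2N+H(\infty))$. Together with (3), this gives the lower bound. One of $a=0$ and $a=1/N$ gives the upper bound. ∎

The rest of this section applies to any model $Y=M+\sigma Z$ in $\mathbf R^N$. Let $\mathcal G$ be a compact group of orthogonal matrices containing $-I$. Fix an orbit whose points have length $\Lambda>0$, and call these points *atoms*. Let $T$ be a uniformly distributed atom, and assume that

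$$\mathrm E\,TT^\top=(\Lambda^2/N)I.\tag{4}$$

For arrays we take $\mathcal G=O(p)^d$ and $T=\Lambda u_1\otimes\cdots\otimes u_d$, with independent uniform unit vectors $u_i$. Then (4) holds.

DEFINITION 1. For $k\ge1$ and $0<B\le\infty$, let $\Theta(k,B)$ consist of the pairs with $1\le\sigma^2\le2$, $\|M\|^2\le B$ and $M=\sum_{l=1}^kt_lT_l$, where the $T_l$ are atoms and $0\le t_l\le1$. An estimator is *$\delta$-accurate* on a parameter set if $\mathrm P(|\hat\sigma^2/\sigma^2-1|\le\delta)\ge2/3$ at every point of that set.

An estimator which is not $\delta$-accurate has maximum risk at least $\delta^2/3$. For arrays, Proposition 1(i) gives $\Theta(k,r/\lambda_k)\subset\Theta$ for every $\Lambda$.

The next lemma is a form of the classical differentiation formula at the Chebyshev points.

LEMMA 1. *For $m\ge1$ put $t_i=\sin(\pi i/2m)$ and $\nu=\sum_{i=1}^{2m-1}(-1)^{i+1}t_i^{-2}\delta_{t_i}$, where $\delta_t$ is a unit mass at $t$. Let $c_j=\int t^{2j}d\nu$. Then*

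$$c_1=1,\qquad c_2=\cdots=c_m=0,\qquad \int d|\nu|\le2m^2,\qquad\int t^{2j}d|\nu|\le2m\quad(j\ge1).$$

PROOF. The first and last assertions are immediate. The third follows from $\sum_it_i^{-2}=(4m^2-1)/3$. For $2\le j\le m$, the function $\sin^{2j-2}(\theta/2)$ is a trigonometric polynomial of degree less than $m$ which vanishes at $0$. Its alternating sum over the $2m$ points $\theta=\pi i/m$ is therefore zero, and this sum is $-c_j$. ∎

For $0<\rho\le1$ and bounded measurable $f$, define

$$\mathcal D(f)=\int\mathrm E\{f(Z+\rho tT)-f(Z)\}\,d\nu(t)-\frac{\rho^2\Lambda^2}{2N}\mathrm E\{(\|Z\|^2-N)f(Z)\}.\tag{5}$$

This functional involves only one atom. We now show that it controls the problem with $k$ atoms.

Fix $0<\delta\le1/4$ and put $b=3N\delta/(\rho\Lambda)^2$. Let $\nu_1$ and $\nu_0$ be the positive and negative parts of $\nu$, and let $\nu_s=s\nu_1+(1-s)\nu_0$ for $0\le s\le1$. Attach an independent uniform atom $T$ to each point $t$ of a Poisson process of intensity $b\nu_s$. Let $M_s$ be the sum of the resulting vectors $\rho tT$. With an independent standard normal vector $Z'$, put

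$$V_s=M_s+\sqrt{3(1-s)\delta}\,Z'.$$

To an estimator $\hat\sigma^2$ we associate the $\mathcal G$-invariant function

$$f(y)=\int_0^1\mathrm P\{\hat\sigma^2(Gy+V_s)\le1+\delta\}\,ds,\tag{6}$$

where $G$ is uniform on $\mathcal G$ and independent of $V_s$.

LEMMA 2. *Suppose that $40m^2b\le k$ and $120mN\delta\le B$. If $\hat\sigma^2$ is $\delta$-accurate on $\Theta(k,B)$, then the function (6) satisfies $\mathcal D(f)\ge1/(5b)$.*

PROOF. By Lemma 1, the expected number of terms in $M_s$ is at most $2m^2b$. Since $T$ is symmetric, $\mathrm E\|M_s\|^2\le2mb\rho^2\Lambda^2=6mN\delta$. By Markov's inequality, with probability at least $9/10$ there are at most $k$ terms and $\|M_s\|^2\le B$.

Put $Y_s=V_s+Z$. Given $M_s$, this is an observation with variance $1+3(1-s)\delta$. Let $\phi(y)=\mathrm P\{\hat\sigma^2(y)\le1+\delta\}$. Since $(1-\delta)(1+3\delta)>1+\delta$, accuracy gives

$$\mathrm E\phi(Y_1)\ge3/5,\qquad\mathrm E\phi(Y_0)\le2/5.$$

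The characteristic function of $Y_s$ is

$$\exp\Big\{b\int(\mathrm Ee^{i\rho t\langle\omega,T\rangle}-1)\,d\nu_s(t)-\frac{1+3(1-s)\delta}2\|\omega\|^2\Big\}.$$

Because $3\delta=b\rho^2\Lambda^2/N$, its derivative in $s$ equals $b\,\mathcal D(e^{i\langle\omega,\cdot\rangle})\,\mathrm Ee^{i\langle\omega,V_s\rangle}$. Hence the identity

$$\mathrm Eg(Y_1)-\mathrm Eg(Y_0)=b\,\mathcal D\Big(\int_0^1\mathrm Eg(\cdot+V_s)\,ds\Big)$$

holds for $g=e^{i\langle\omega,\cdot\rangle}$. Both sides are integrals of $g$ against finite signed measures, so it holds for every bounded measurable $g$. Take $g=\phi$, and note that $\mathcal D$ is unchanged when its argument is averaged over $\mathcal G$. ∎

We shall use Hermite expansions $f=\sum_{j\ge0}f_j$ under the standard normal law, where $f_j$ is the component of degree $j$. The likelihood ratio $\exp(\langle v,z\rangle-\|v\|^2/2)$ has components $L_{j,v}$ satisfying

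$$L_{j,tv}=t^jL_{j,v},\qquad\mathrm E\{L_{j,v}(Z)L_{j,v'}(Z)\}=\langle v,v'\rangle^j/j!.$$

Let $L_j$ be the average of $L_{j,T}$ over $T$. It vanishes for odd $j$, and (4) gives $L_2(z)=\Lambda^2(\|z\|^2-N)/(2N)$. The last term of (5) thus cancels the contribution of degree two, and Lemma 1 yields

$$\mathcal D(f)=\sum_{j>m}\rho^{2j}c_j\,\mathrm E\{f(Z)L_{2j}(Z)\}.\tag{7}$$

## 3. Minimax risk among all estimators

Put $\kappa=dp\log d$. We need one lemma for each direction. The first combines two classical counting bounds; see Zhang-Kileel [23] for related covering estimates. It places no bound on the parameters, which matters because the terms of a low-rank array may be large and nearly cancel.

LEMMA 3. *Let $F:\mathbf R^w\to\mathbf R^N$ be a polynomial map of degree at most $d$, where $d\ge2$. Let $W$ be the supremum of $\langle Z,F(\theta)\rangle_+/\|F(\theta)\|$ over $F(\theta)\ne0$, with $W=0$ if $F\equiv0$. Then*

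$$\mathrm P(W>C\sqrt{w\log d}+t)\le e^{-t^2/2}\qquad(t>0).$$

PROOF. The case $w=0$ is the normal tail bound, so let $w\ge1$. By Warren [21], $n\ge w$ polynomials of degree at most $d$ in $w$ variables take at most $(4edn/w)^w$ patterns of nonzero signs. Suppose that the sets $\{z:\langle z,F(\theta)\rangle>0\}$ shatter $n\ge w$ points $z_i$. For small $\eta>0$, the polynomials $\langle z_i,F(\theta)\rangle-\eta$ then take all $2^n$ patterns. Hence these sets have Vapnik–Chervonenkis dimension $V\le Cw\log d$.

By Haussler [9], a subfamily whose pairwise symmetric differences have probability at least $\eta$ contains at most $e(V+1)(2e/\eta)^V$ sets. For unit vectors $u$ and $v$, the symmetric difference of the corresponding half-spaces has normal measure $\angle(u,v)/\pi\ge\|u-v\|/\pi$. The vectors $F(\theta)/\|F(\theta)\|$ therefore have an $\eta$-net of size at most $e(V+1)(2e\pi/\eta)^V$. Dudley's entropy integral gives $\mathrm EW\le C\sqrt{w\log d}$. Since $W$ is a 1-Lipschitz function of $Z$, Gaussian concentration completes the proof. ∎

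The second lemma is a second moment calculation of the kind used in [17]. We need a bound of order $N^{-2}$, uniformly in $p$ and $d$, once finitely many terms have been removed.

LEMMA 4. *There are absolute constants $c_0>0$ and $m$ such that, for array atoms with $\Lambda^2=c_0\kappa$ and all $p\ge2$, $d\ge3$,*

$$\sum_{j>m}\|L_{2j}(Z)\|_2^2\le N^{-2}.$$

PROOF. For independent uniform unit vectors in $\mathbf R^p$ we have $\mathrm E\langle u,u'\rangle^{2j}=e^{-A_j}$, where

$$A_j=\sum_{i=0}^{j-1}\log\frac{p+2i}{1+2i}\ \ge\ \max\Big\{j\log\Big(1+\frac{p-1}j\Big),\ \frac p4\log\Big(1+\frac{2j}p\Big)\Big\}.\tag{8}$$

The first bound is Jensen's inequality. For the second, bound each summand below by $(p-1)/(p+2i)$ and compare the sum with an integral. Since $(2j)!\ge(2j/e)^{2j}$,

$$\|L_{2j}(Z)\|_2^2=\frac{\Lambda^{4j}e^{-dA_j}}{(2j)!}\le4^{-j}\exp\{2j\log(\beta p/j)-dA_j\},\qquad\beta=ec_0d\log d.$$

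We claim that, for small $c_0$,

$$2j\log(\beta p/j)\le0.9\,dA_j\qquad(j\ge1).\tag{9}$$

If $x=p/j\ge1$, the first bound in (8) gives

$$0.9\,dA_j/j\ge0.9\,d\log(1+x/2)\ge2\log(x/2)+(0.9d-2)\log(3/2).$$

So (9) holds once $2\log(2\beta)\le(0.9d-2)\log(3/2)$. A small $c_0$ ensures this for all $d\ge3$.

If $y=j/p\ge1$, the second bound in (8) reduces (9) to

$$2y\log(\beta/y)\le0.225\,d\log(1+2y).$$

For $y\ge\sqrt d$, the left side is at most $2\beta/e=2c_0d\log d$ and the right side is at least $0.1\,d\log d$. For $y<\sqrt d$, the left side is at most $8\sqrt d\,\beta^{1/4}\le8(ec_0)^{1/4}d$ and the right side is at least $0.2\,d$. This proves (9).

Finally, $A_{21}\ge21\log(p/21)\ge20\log p$ for all but finitely many $p$, and $A_j$ increases to infinity for each $p$. Thus some absolute $m$ satisfies $A_m\ge20\log p$ for all $p\ge2$. For $j>m$ we obtain $\|L_{2j}(Z)\|_2^2\le4^{-j}e^{-dA_m/10}\le4^{-j}N^{-2}$. ∎

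THEOREM 1. *For all $p\ge2$, $d\ge3$ and every ellipsoid (1),*

$$c\,\psi(\kappa)^2\le R^*\le C\,\psi(\kappa)^2.$$

*Moreover, for a suitable absolute constant $C_0$ and $K=\lfloor N/(2C_0\kappa)\rfloor$, the estimator*

$$\hat\sigma^2=\min_{0\le k\le K}\frac{e_k(Y)^2}{N-C_0k\kappa},$$

*which does not depend on the ellipsoid, satisfies for all $M$ and $\sigma^2$*

$$\mathrm{RL}(\hat\sigma^2;\sigma^2,M)^{1/2}\le\frac C{\sqrt N}+\frac CN\min_{0\le k\le K}\Big\{k\kappa+\frac{e_k(M)^2}{\sigma^2}\Big\}.\tag{10}$$

PROOF. For the upper bound we may take $\sigma=1$. As $X$ runs over the arrays of rank at most $k$, the differences $X-M$ form the image of a polynomial map of degree $d$ in $kdp$ variables. Let $W_k$ be the corresponding supremum in Lemma 3. For large $C_0$,

$$\mathrm P(W_k^2>C_0k\kappa+x)\le e^{-k-x/4}\qquad(x>0).$$

Hence $\xi=\max_k(W_k^2-C_0k\kappa)_+$ satisfies $\|\xi\|_2\le C$. We have $\|Z-v\|^2\ge\|Z\|^2-\langle Z,v\rangle_+^2/\|v\|^2$ for every $v\ne0$. Therefore, for every fixed $X$ of rank at most $k$,

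$$\|Z\|^2-C_0k\kappa-\xi\le e_k(Y)^2\le\|Z\|^2+2\langle Z,M-X\rangle+\|M-X\|^2.\tag{11}$$

Put $\zeta=\big|\|Z\|^2-N\big|$, so that $\|\zeta\|_2=\sqrt{2N}$. All denominators in $\hat\sigma^2$ are at least $N/2$. Use the left inequality of (11) for all $k\le K$ and the right one for a single $k$. This gives

$$-\zeta-\xi\le\frac N2(\hat\sigma^2-1)\le\zeta+2|\langle Z,M-X\rangle|+\|M-X\|^2+C_0k\kappa.$$

Taking $L^2$ norms and then the infimum over $X$ and $k$ proves (10).

If $H(\kappa)\le N/(2C_0)$, the minimizer in (2) is at most $K$, and Proposition 1(i) gives $R^*\le C\psi(\kappa)^2$. Otherwise $\psi(\kappa)\ge c$, and the estimator $0$, whose risk is $1$, suffices.

For the lower bound we may assume $H(\kappa)>0$, by (3). Take $\Lambda$ and $m$ from Lemma 4, and let $\rho=1$. By (7) and the Cauchy–Schwarz inequality, $|\mathcal D(f)|\le2m/N$ whenever $0\le f\le1$. Given $k$ and $B$, put

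$$\delta=c_1\min(k\kappa,B,N)/N.\tag{12}$$

Then $b\le(3c_1/c_0)\min(k,N)$. For a small absolute $c_1$, the conditions of Lemma 2 hold and $1/(5b)>2m/N$. Consequently no estimator is $\delta$-accurate on $\Theta(k,B)$.

Now choose $k$ by Proposition 1(ii) and put $B=r/\lambda_k$. We obtain $R^*\ge c\min\{1,H(\kappa)/N\}^2$. Together with (3), this completes the proof. ∎

REMARK 1. Suppose that $N\to\infty$ and $H(\kappa)=o(\sqrt N)$, and let $k$ attain $H(\kappa)$. By (11), the estimator $e_k(Y)^2/N$ has maximum risk $(2+o(1))/N$. In view of (3), it is asymptotically minimax with the exact constant.

## 4. Minimax risk among polynomial-time estimators

The estimator of Theorem 1 requires best low-rank approximations of an array. We now consider randomized estimators whose running time is polynomial in $N$. As is customary for Gaussian reductions, we count operations on real numbers and draws from standard distributions, and we disregard rounding. Parameters such as $r$, $\lambda_j$ and $k$ may depend on $p$, and are assumed to be computable in polynomial time.

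We begin with an upper bound. Group the first $\lfloor d/2\rfloor$ indices, and regard $Y$ as a $q\times n$ matrix with $q=p^{\lfloor d/2\rfloor}$ and $n=N/q$. Let $Q_k$ be the sum of its squared singular values other than the $k$ largest.

PROPOSITION 2. *For $0\le k\le q/2$, the estimator $\tilde\sigma_k^2=Q_k/\{(q-k)n\}$ satisfies*

$$\mathrm{RL}(\tilde\sigma_k^2;\sigma^2,M)^{1/2}\le C\Big\{\frac{k+1}{\sqrt N}+\frac{e_k(M)^2}{N\sigma^2}\Big\}.$$

PROOF. Let $\sigma=1$ and write $M=X+\Delta$, where $X$ has rank at most $k$ as an array and hence as a matrix. In this proof $O(x)$ denotes a random variable with $L^2$ norm at most $Cx$. We have $Q_k=\min_P\|(I-P)Y\|^2$, the minimum being over orthogonal projections of rank $k$. Choosing $P$ with $PX=X$ gives

$$Q_k\le(q-k)n+O(\sqrt N+\|\Delta\|^2).$$

Let $\Pi$ be an orthogonal projection of rank $n-k$ with $X\Pi=0$. For every $P$,

$$\|(I-P)Y\|^2\ge\|(I-P)(\Delta+Z)\Pi\|^2\ge\|Z\Pi\|^2-k\|Z\|_{\rm op}^2+2\operatorname{tr}(Z\Pi\Delta^\top)-2\sqrt k\,\|Z\Pi\Delta^\top\|.$$

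The first term is $q(n-k)+O(\sqrt N)$. The standard bound $\mathrm P(\|Z\|_{\rm op}>\sqrt n+\sqrt q+t)\le e^{-t^2/2}$ gives $\|Z\|_{\rm op}^2\le n+O(\sqrt N)$. The last two terms are $O(\|\Delta\|)$ and $O(\sqrt{kq}\,\|\Delta\|)$. Since $q\le\sqrt N$, we conclude that

$$Q_k=(q-k)n+O\big((k+1)\sqrt N+\|\Delta\|^2\big).$$

Divide by $(q-k)n\ge N/2$ and take the infimum over $X$. ∎

The following theorem is the main step. It holds in the general setting of §2 and uses no hardness assumption.

THEOREM 2. *Assume (4), and suppose that a uniform atom can be drawn, and a uniform element of $\mathcal G$ applied, in polynomial time. Let $N$ exceed an absolute constant, let $k\le N$ and $\Lambda^2\le N$, and let*

$$0<\delta\le\min\Big\{\frac14,\ \frac{\min(k\Lambda^2,B)}{N\log^8N}\Big\}.$$

*From any estimator which is $\delta$-accurate on $\Theta(k,B)$, one can construct a test with the following properties.*

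(i) *It uses polynomially many calls to the estimator and polynomially many other operations.*

(ii) *On the input $Z$, it rejects with probability at most $3N^{-2}$.*

(iii) *For every atom $v$, on the input $v+Z$ it rejects with probability at least $1-C\log\log N/\log N$.*

PROOF. Let $m$ be the least integer with $m^m\ge N$. Then $m\sim\log N/\log\log N$ and $m^m\le emN$. Put

$$\rho=m^{-3},\qquad\tau=m^{-4m-2}/(5N).$$

For large $N$ we have

$$2m\rho^{2m+2}\le\tau/(4N),\qquad\tau\ge N^{-6}.\tag{13}$$

Also $b\le3m^6k/\log^8N$, so the conditions of Lemma 2 hold and $b\le N$. The function $f$ in (6) therefore satisfies $\mathcal D(f)\ge1/(5N)$.

Let $U_ag(y)=\mathrm Eg(ay+\sqrt{1-a^2}\,Z')$. This operator multiplies the Hermite component of degree $j$ by $a^j$. Our statistic is

$$S(y)=\int\{U_{\rho t}f(y)-f_0\}\,d\nu(t)-\rho^2f_2(y).\tag{14}$$

We study it in three stages.

*Stage 1: the input $Z$.* Since $-I\in\mathcal G$, the function $f$ is even. Lemma 1 gives $S=\sum_{j>m}\rho^{2j}c_jf_{2j}$, and hence $\|S(Z)\|_2\le2m\rho^{2m+2}$. By (13),

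$$\mathrm P(|S(Z)|>\tau/4)\le N^{-2}.\tag{15}$$

*Stage 2: the input $v+Z$.* We have $\mathrm EU_af(T+Z)=\mathrm Ef(aT+Z)$ and $\mathrm Ef_2(T+Z)=\mathrm E\{f(Z)L_2(Z)\}$. Comparing (14) with (5) gives $\mathrm ES(T+Z)=\mathcal D(f)$. The function $S$ is $\mathcal G$-invariant and the atoms form one orbit. Thus, for every atom $v$,

$$\mathrm ES(v+Z)=\mathcal D(f)\ge1/(5N).$$

This mean may be much smaller than the standard deviation, so we use anticoncentration. Write $S(v+z)=P(z)+R(z)$, where $P$ is the sum of the Hermite components in $z$ of degree at most $2m+1$. The function $z\mapsto U_af(v+z)$ is obtained by applying $U_a$ to $f(av+\cdot)$, which is bounded by one. The function $f_2(v+z)$ is quadratic. Therefore

$$\|R(Z)\|_2\le\int(\rho t)^{2m+2}d|\nu|(t)\le\tau/(4N),\qquad\|P(Z)\|_2\ge\mathrm EP(Z)\ge1/(5N).$$

The inequality of Carbery-Wright [5] states that a nonzero polynomial $P$ of degree at most $D$ satisfies

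$$\mathrm P\big(|P(Z)|\le\eta\|P(Z)\|_2\big)\le CD\eta^{1/D}\qquad(\eta>0).$$

With $D=2m+1$ and $\eta=m^{-2D}$, it gives $\mathrm P(|P(Z)|\le\tau)\le C/m$. Applying Chebyshev's inequality to $R$, we obtain

$$\mathrm P(|S(v+Z)|\le3\tau/4)\le C/m+N^{-2}.\tag{16}$$

*Stage 3: evaluation of $S$.* By (6), one call to the estimator yields an unbiased $\{0,1\}$-valued estimate of $f$ at any given point. To make the call, draw $s$ uniformly from $[0,1]$ and then draw $G$ and $V_s$. Moreover,

$$f_0=\mathrm Ef(Z'),\qquad f_2(y)=\mathrm E\{f(Z')\Gamma(y,Z')\},\qquad\Gamma(y,z)=\tfrac12\operatorname{tr}\{(yy^\top-I)(zz^\top-I)\},$$

and $\mathrm E\,\Gamma(y,Z')^2\le\|y\|^4+N$. Hence $2m+1$ calls yield an unbiased estimate of $S(y)$ with variance at most $C(m^4+\|y\|^4+N)$. The expectation of this bound is at most $CN^2$ under either input.

Let $\hat S$ be the average of $N^{17}$ independent repetitions. By (13) and Chebyshev's inequality, $\mathrm P(|\hat S-S|>\tau/4)\le N^{-2}$. Each call requires at most $N$ atoms on average. We stop and accept if the total number of atoms exceeds $N^3$ times the number of calls, an event of probability at most $N^{-2}$. Otherwise we reject when $|\hat S|>\tau/2$. The three properties now follow from the construction, (15) and (16). ∎

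We return to arrays. The tensor PCA conjecture is used in the following form.

ASSUMPTION 1. The order $d\ge3$ is fixed. For every $\varepsilon>0$ and $\Lambda^2=N^{1/2-\varepsilon}$, no polynomial-time test of $Z$ against $\Lambda u_1\otimes\cdots\otimes u_d+Z$ has both error probabilities tending to zero along a sequence of values of $p$.

This excludes only tests whose errors vanish, and requires no bound on small advantages. Sum-of-squares lower bounds support it [10, 11], and statements of this type have been derived from planted clique conjectures for hypergraphs [2, 22].

THEOREM 3. (i) *Under Assumption 1, for every $\varepsilon>0$, every polynomial-time estimator satisfies*

$$\sup_\Theta\mathrm{RL}(\hat\sigma^2;\sigma^2,M)\ge N^{-\varepsilon}\psi(\sqrt N)^2$$

*for all large $p$. If also $H(\sqrt N)\ge N^{1+\varepsilon}$, its maximum risk is at least $1/48$ for all large $p$.*

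(ii) *If $d$ is even, or if $H(\sqrt N)\le N/(2\sqrt p)$, a polynomial-time estimator has maximum risk at most $C\psi(\sqrt N)^2$.*

PROOF. (i) Write $H=H(\sqrt N)$. By (3) we may assume $H>0$. Choose $k$ by Proposition 1(ii), and put

$$B=r/\lambda_k,\qquad\Lambda^2=N^{1/2-\varepsilon/4},\qquad\delta=\min\{1/4,\ N^{-1-\varepsilon/3}H\}.$$

Since $\min(k\Lambda^2,B)\ge N^{-\varepsilon/4}H/2$, Theorem 2 applies for large $p$. If the estimator were $\delta$-accurate on $\Theta$ for infinitely many $p$, the resulting tests would contradict Assumption 1. Its maximum risk is therefore at least $\delta^2/3$ for all large $p$. This and (3) give both assertions.

(ii) If $H\le q\sqrt N/2$, the minimizer in (2) is at most $q/2$, and Propositions 1(i) and 2 apply. For odd $d$ this inequality is the stated condition. For even $d$ it fails only when $H>N/2$, and then the estimator $0$ suffices. ∎

## 5. Special cases

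Throughout this section $d$ is fixed and $p\to\infty$. We consider (a) bounded rank, (b) polynomial weights, (c) a convex set of means, and (d) sums of small blocks in a matrix.

### 5.1. The case (a): rank at most $k$

Let $1\le k\le J$, and take $\lambda_j=0$ for $j\le k$ and $\lambda_j=\infty$ for $j>k$. Then $H(x)=kx$, and $M$ ranges over the closure of the arrays of rank at most $k$. Our lower bounds use only arrays of rank at most $k$, so the conclusions hold with or without the closure.

The minimax relative error is of order $\min\{1,p^{-d/2}+k/p^{d-1}\}$. The parametric rate is therefore attainable exactly when $k=O(p^{d/2-1})$, and uniform consistency exactly when $k=o(p^{d-1})$.

Under Assumption 1, polynomial-time estimators lose the parametric rate once $k\ge p^\varepsilon$, and lose uniform consistency once $k\ge p^{d/2+\varepsilon}$. For $k\le q/2$ their best rate is $kN^{-1/2+o(1)}$. In this range a residual sum of squares which ignores the tensor structure is optimal in polynomial time, up to $N^{o(1)}$.

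### 5.2. The case (b): $\lambda_j=j^{2\alpha}$ and $r=N$

Here $\alpha>0$ is fixed, and the average squared mean is at most $\sigma^2$. Minimizing in (2) gives

$$\psi(\kappa)\asymp N^{-1/2}+p^{-2\alpha(d-1)/(2\alpha+1)},\qquad\psi(\sqrt N)\asymp N^{-\alpha/(2\alpha+1)},\qquad\psi(\infty)=1.$$

No quadratic form is uniformly consistent. The parametric rate is attainable exactly when $\alpha\ge d/(2d-4)$. Under Assumption 1, it is not attainable in polynomial time for any $\alpha$. The polynomial-time exponent is then $\alpha/(2\alpha+1)$, provided that $d$ is even or $\alpha>1/(2d-2)$.

### 5.3. The case (c): a convex set of means

Let $d=3$. The nuclear norm $\|M\|_*$ is the least sum of the lengths of multiplicative terms whose sum is $M$. The gap persists over the balls of this norm.

PROPOSITION 3. *Suppose that $\|M\|_*\le r\sigma$, where $N^{1/4}\le r\le N^{3/4}/\log N$. The best accuracy is of order $N^{-1/2}+r\sqrt p/N$. Accuracy $CrN^{-3/4}\log N$ is attainable in polynomial time. Under Assumption 1, accuracy $rN^{-3/4-\varepsilon}$ is not attainable in polynomial time for any $\varepsilon>0$.*

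PROOF. For $1\le\Lambda\le r$, the parameter set contains $\Theta(\lfloor r/\Lambda\rfloor,\infty)$. The lower bounds follow from the submodel $M=0$, from (12), and from Theorem 2.

For the upper bounds let $\sigma=1$. Let $g$ be positively homogeneous, with $g(X)\ge\langle X,u_1\otimes u_2\otimes u_3\rangle$ for all unit vectors $u_i$. Suppose that $\mathrm P(g(Z)\le\gamma)\to1$ and $r\gamma\le N$. Put

$$V=\max\{\langle Y,X\rangle:\ \|X\|\le1,\ g(X)\le2\gamma/\sqrt N\}.$$

Every feasible $X$ has $|\langle M,X\rangle|\le2r\gamma/\sqrt N$. With probability tending to one, $Z/\|Z\|$ is feasible, and then $|V-\|Z\||\le2r\gamma/\sqrt N$. Thus $V^2/N$ has accuracy $C(N^{-1/2}+r\gamma/N)$.

If $g(X)$ is the maximum of $\langle X,u_1\otimes u_2\otimes u_3\rangle$ over unit vectors, Lemma 3 allows $\gamma=C\sqrt p$.

For polynomial time, let $g(X)$ be $3^{3/2}$ times the degree-four sum-of-squares relaxation of the maximum of this cubic form on the unit sphere of $\mathbf R^{3p}$. Then $V$ is the value of a semidefinite program. Hopkins-Shi-Steurer [11] proved that, for the cubic form of a standard normal array of side $3p$, this relaxation is $O(p^{3/4}\log^{1/4}p)$ with probability tending to one. The array with one block $Z$ and zeros elsewhere is the average of two standard normal arrays, and the relaxation is convex in the array. Hence $\gamma=N^{1/4}\log N$ is allowed. ∎

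### 5.4. The case (d): sums of small blocks in a matrix

Let $Y$ be a $p\times p$ matrix, so that $N=p^2$. Let $\ell=\lfloor p^\beta\rfloor$ with $0<\beta<1/2$. Suppose that $M$ is a sum of $k\le N/(10\ell^2)$ matrices of rank at most one, each supported on at most $\ell$ rows and $\ell$ columns. The planted clique conjecture asserts that no polynomial-time test detects a clique of size $\ell$ planted in $G(2p,1/2)$ with errors tending to zero, even along a sequence of values of $p$.

PROPOSITION 4. *In this model, accuracy $C(N^{-1/2}+k\ell\log p/N)$ is attainable. Accuracy $C(N^{-1/2}+k\ell^2/N)$ is attainable in polynomial time. Under the planted clique conjecture, accuracy $k\ell^2/(N\log^{10}N)$ is not attainable in polynomial time.*

PROOF. There are at most $p^{2k\ell}$ choices of supports. Lemma 3 and a union bound give (11) for the distance from $Y$ to the model, with $k\ell\log p$ in place of $k\kappa$. The squared distance divided by $N$ has the first accuracy.

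At most $k\ell^2$ entries have nonzero mean. The median of the squared entries therefore lies between order statistics of the $\sigma^2Z_{ij}^2$ whose ranks are within $k\ell^2+1$ of $N/2$. Divided by the median of $\chi_1^2$, it has the second accuracy.

For the last assertion, take the $p\times p$ adjacency matrix between the two halves of the vertex set. By Ma-Wu [13] and Brennan-Bresler-Huleihel [3], a polynomial-time randomized map sends a fair bit to $N(0,1)$ and the bit $1$ to $N(\vartheta,1)$, each within total variation $O(p^{-3})$, where $\vartheta=c/\sqrt{\log p}$. Apply it to every entry.

If the clique has $\ell_1$ and $\ell_2$ vertices in the two halves, the resulting mean equals $\vartheta$ on an $\ell_1\times\ell_2$ block and zero elsewhere. This matrix is an atom for the group of signed permutations of rows and columns, and (4) holds with $\Lambda^2=\vartheta^2\ell_1\ell_2$. With probability tending to one, $\ell_1,\ell_2\ge\ell/3$. For each such pair, an estimator with the stated accuracy satisfies the conditions of Theorem 2 with $B=\infty$. Run the resulting tests, of which there are at most $\ell$, and reject if any of them rejects. Both error probabilities tend to zero, contrary to the conjecture. ∎

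Two questions remain open. Theorem 1 does not give the exact constant outside the range of Remark 1. For odd $d$ and $H(\sqrt N)>N/(2\sqrt p)$, the lower bound of Theorem 3 holds, but we have not proved a matching polynomial-time upper bound in general.
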